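# A Local Characterization of Linearizable Polynomial Optimization Problems on Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial objective on a discrete set is linearizable if it agrees with a linear function at every feasible solution. We show that this is a local property when the feasible solutions are the bases of a matroid. For each degree $d$ there is a constant $D(d)$, independent of the matroid, such that a real polynomial equation of degree at most $d$ holds on all bases once it holds on those within $D(d)$ exchanges of any one basis. For fixed $d$, this gives a deterministic polynomial-time algorithm that uses only an independence oracle, finds all such equations, and decides linearizability. More generally, if the equation fails somewhere, then a cheapest basis violating it lies within $D(d)$ exchanges of any minimum-cost basis. Our general constant is very large, but it can be replaced by $d$ for matroids representable over the complex numbers. The result does not extend to two matroids: on their common bases, deciding linearizability of a quadratic objective takes exponentially many oracle calls. Our method also gives, for every matroid, a proximity bound for bases that must avoid a fixed number of group labels.

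**Key Words:** nonlinear combinatorial optimization, linearizable, matroid, proximity, matroid intersection

## 1 Introduction

Many combinatorial optimization problems are easy when the objective is linear and NP-hard when it is quadratic. Let $E$ be a set of size $m$, let $F$ be a family of subsets of $E$, and let $h$ be a real polynomial of degree at most $d$ in the variables $x_e$, $e\in E$. Writing $h(S)$ for the value of $h$ at the incidence vector of $S$, we consider the problem

$$\text{minimize}\ \{h(S): S\in F\}. \tag{1}$$

An instance is *linearizable* if there are a vector $\hat{\boldsymbol c}\in\mathbb R^E$ and a scalar $\kappa$ with

$$h(S)=\kappa+\sum_{e\in S}\hat c_e \tag{2}$$

for all $S\in F$. The *linearization problem* asks whether these exist, and for their values if they do. It is a linear system, but one that usually has exponentially many equations.

The problem has mostly been studied one family at a time. Polynomial-time algorithms are known for the quadratic assignment problem [9], and for quadratic and higher-order shortest paths in acyclic digraphs [2, 7]. For the quadratic minimum spanning tree problem (QMSTP), Ćustić and Punnen [3] characterize the linearizable instances on several classes of graphs. Waddell [16] proposes a common framework, in which the linearizable instances correspond to the equations valid for the affine hull of a lifted copy of $F$. He points out that the obstacle to using it is that this affine hull is unknown for many important problems.

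We show how to compute the affine hull, in every fixed degree, whenever $F$ is the family of bases of a matroid. It is already spanned by the bases within a bounded number of exchanges of any one basis, and the bound depends only on the degree. No representation of the matroid is assumed. This follows from our main result, a proximity theorem for linear optimization over the bases on which a given polynomial is nonzero. The same theorem solves (1) whenever $h$ differs from a given linear function by a term that takes boundedly many values.

The closest earlier proximity theorems concern linear conditions. Mayr and Plaxton [11] show that a spanning tree of the $k$th smallest weight lies within $k-1$ exchanges of any minimum spanning tree. Eisenbrand, Rohwedder and Węgrzycki [4] treat exact linear constraints with bounded coefficients, and Liu and Xu [10] treat congruences. Hörsch et al. [6] and Garamvölgyi et al. [5] study bases that avoid prescribed group labels. For matroids representable over a fixed finite field, [6] uses a Ramsey-type argument to find many exchanges that can be performed in any combination. We borrow that aim. For single-element exchanges it cannot be met in general matroids, and our main technical step is to show that it fails only by a parity-like restriction on the number of exchanges performed.

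Section 2 states this exchange theorem and derives the main result from it. Section 3 proves the exchange theorem. Section 4 finds the exact radius for complex-representable matroids, gives examples that limit the general result, proves the lower bound for two matroids, and treats group labels.

## 2 A Local Characterization of Linearizable Instances

Let $M$ be a matroid on $E$, and let $d\ge1$. For a basis $B$, let $\boldsymbol y(B)$ be the 0-1 vector indexed by the sets $I\subseteq E$ with $1\le |I|\le d$, in which $y_I=1$ exactly when $I\subseteq B$. Define

$$P_d(M)\equiv\{\boldsymbol y(B): B\text{ is a basis of }M\}.$$

For $d=2$ this is the lifted set of [16]. Linear equations valid for $\operatorname{aff}\{P_d(M)\}$ correspond to multilinear polynomials of degree at most $d$ that vanish on every basis. For $\boldsymbol c\in\mathbb R^E$ we write $c(S)=\sum_{e\in S}c_e$.

**Definition 2.1.** *The* distance *between bases $A$ and $B$ is $|B\setminus A|$. The set of bases at distance at most $k$ from $A$ is denoted by $N_k(A)$.*

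The following exchange theorem is proved in Section 3.

**Theorem 2.1.** *There is a computable function $R$ with the following property. Let $t\ge 1$, let $A$ be a minimum-cost basis of a matroid with costs $\boldsymbol c$, and let $B$ be a basis at distance at least $R(t)$ from $A$. Then there are distinct elements $b_1,\dots,b_t\in B\setminus A$ and $a_1,\dots,a_t\in A\setminus B$, and a set $J\subseteq\{0,\dots,t\}$, such that*

1. *$c_{a_i}\le c_{b_i}$ for every $i$;*
2. *$J$ contains at least one of any two consecutive integers in $\{0,\dots,t\}$;*
3. *$B_I\equiv(B\setminus\{b_i:i\in I\})\cup\{a_i:i\in I\}$ is a basis whenever $|I|\in J$.*

Our main result follows from it by the symmetrization method of Minsky and Papert [12].

**Theorem 2.2.** *There is a computable function $D$ with the following property. Let $A$ be a minimum-cost basis of a matroid with costs $\boldsymbol c$, and let $f$ be a real polynomial of degree at most $d$. For every basis $B$ with $f(B)\ne0$, there is a basis $B'\in N_{D(d)}(A)$ with $f(B')\neq0$ and $c(B')\le c(B)$.*

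*Proof.* Put $t=2d+2$ and $D(d)=R(t)$. Replace $B$ by a basis closest to $A$ among those that have $f\ne0$ and cost at most $c(B)$. Suppose that its distance from $A$ exceeds $D(d)$, and apply Theorem 2.1. If $I\ne\emptyset$ and $|I|\in J$, then $B_I$ is a basis that is closer to $A$ and no more expensive than $B$. Hence $f(B_I)=0$.

For arbitrary $I\subseteq\{1,\dots,t\}$, the value $f(B_I)$ is a multilinear polynomial of degree at most $d$ in the incidence vector of $I$. A monomial of degree $l$ has average $\binom jl/\binom tl$ over the sets of size $j$. The average of $f(B_I)$ over these sets is therefore $p(j)$, for a univariate polynomial $p$ of degree at most $d$. This polynomial vanishes at each positive member of $J$, and there are at least $d+1$ of them. Thus $f(B)=p(0)=0$, a contradiction. □

**Corollary 2.3.** *Let $A$ be any basis of a matroid $M$. Then*

$$\operatorname{aff}\{P_d(M)\}=\operatorname{aff}\{\boldsymbol y(B):B\in N_{D(d)}(A)\}. \tag{3}$$

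*For an objective $h$ of degree at most $d$, a pair $(\hat{\boldsymbol c},\kappa)$ satisfies (2) on all bases if and only if it does so on $N_{D(d)}(A)$. For fixed $d$, a deterministic polynomial-time algorithm with an independence oracle computes equations defining $\operatorname{aff}\{P_d(M)\}$, and solves the linearization problem for rational $h$.*

*Proof.* With $\boldsymbol c=\boldsymbol 0$, every basis has minimum cost. Theorem 2.2 then says that a polynomial of degree at most $d$ that vanishes on $N_{D(d)}(A)$ vanishes on all bases. This proves the first two claims. The neighborhood can be listed with $O(m^{2D(d)})$ oracle calls, and Gaussian elimination completes both computations. □

Nonzero costs give a larger class of solvable instances. The linearizable ones are the case $k=1$ below.

**Corollary 2.4.** *Fix $d$ and $k$. Given an independence oracle, a rational objective $h$ of degree at most $d$, and a rational vector $\hat{\boldsymbol c}$, one can in polynomial time either minimize $h$ over the bases, or find $k+1$ bases on which $g=h-\sum_e\hat c_ex_e$ takes distinct values.*

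*Proof.* Find a basis $A$ of minimum $\hat{\boldsymbol c}$-cost, and let $V$ be the set of values of $g$ on $N_{D(dk)}(A)$. We may assume that $|V|\le k$. The polynomial $\prod_{v\in V}(g-v)$ vanishes on this neighborhood, and hence on all bases. Let $B$ minimize $h$. Applying Theorem 2.2 to $\prod_{v\in V\setminus\{g(B)\}}(g-v)$ gives $B'\in N_{D(dk)}(A)$ with $g(B')=g(B)$ and $\hat c(B')\le\hat c(B)$. Thus the neighborhood contains an optimal basis. □

When $M$ is a direct sum of parallel pairs, its bases form a cube. In that case (3), with radius $d$, is equivalent to the familiar fact that a polynomial that is nonzero at exactly one vertex of a cube has degree at least the dimension [1]. For general matroids our function $D$ comes from Ramsey's theorem, so the algorithms have very large exponents. Section 4.1 gives small radii in the cases of most practical interest.

## 3 An Exchange Theorem for Matroid Bases

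Throughout this section, $A$ and $B$ are as in Theorem 2.1. Section 3.1 sets up notation. Section 3.2 finds either the required exchanges or a long triangular pattern of exchanges at a nearby basis. Section 3.3 converts that pattern into exchanges at $B$.

### 3.1 Matroid Background

We call the elements of $B\setminus A$ *rows* and those of $A\setminus B$ *columns*. For a set $X$ of rows and a set $Y$ of columns, put

$$\rho(X,Y)=\operatorname{rk}((B\setminus X)\cup Y)-|B\setminus X|.$$

This is the linking function of Schrijver [14]. It behaves like the rank of a submatrix.

A pair $Q=(X_Q,Y_Q)$ is *regular* if $(B\setminus X_Q)\cup Y_Q$ is a basis, that is, if $|X_Q|=|Y_Q|=\rho(X_Q,Y_Q)$. This common value is its size $|Q|$. For a row $b$ and a column $a$ outside a regular pair $Q$, the entry $(b,a)$ is *nonzero at $Q$* if adding $b$ and $a$ to $Q$ gives a regular pair. Otherwise it is *zero at $Q$*. We use four standard facts.

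* **(R1)** In each argument separately, $\rho$ is a matroid rank function. In particular it is monotone and subadditive, and deleting a row or a column lowers it by at most one.
* **(R2)** The pair $(X,Y)$ contains a regular pair of size $\rho(X,Y)$.
* **(R3)** If $(X,Y)$ contains a regular pair $Q$, then $\rho(X,Y)>|Q|$ if and only if some entry of $(X\setminus X_Q)\times(Y\setminus Y_Q)$ is nonzero at $Q$.
* **(R4)** Let $(X,Y)$ be disjoint from a regular pair $Q$, and consider the bipartite graph of entries of $X\times Y$ that are nonzero at $Q$. The union of $Q$ and $(X,Y)$ is regular if this graph has exactly one perfect matching, and is not regular if it has none.

For (R1), the function $\rho(X,\cdot)$ is the rank in $M/(B\setminus X)$, and duality exchanges the two arguments. For (R2), extend $B\setminus X$ greedily, first from $Y$ and then from $X$. For (R3), the difference $\rho(X,Y)-|Q|$ is the linking function of the basis $(B\setminus X_Q)\cup Y_Q$ on the remaining rows and columns, so (R1) applies. Fact (R4) consists of the two classical matching lemmas for basis exchange [15, Chapter 39].

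### 3.2 Cubes and Ladders

**Definition 3.1.** *Consider entries $(b_1,a_1),\dots,(b_n,a_n)$ with distinct rows and distinct columns.*

* *They form a* cube *of dimension $n$ if the rows and columns of each subset of them form a regular pair. The cube is* descending *if $c_{a_i}\le c_{b_i}$ for all $i$.*
* *They form a* ladder *of length $n$ over a regular pair $Z$ if each $(b_i,a_i)$ is nonzero at $Z$, while $(b_j,a_i)$ is zero at $Z$ for $i<j$. The ladder is* descending *if $c_{a_i}\le c_{b_j}$ for all $i\le j$.*

For an index set $I$, write $b_I$ and $a_I$ for the corresponding sets of rows and columns. By (R4), adding $(b_I,a_I)$ from a ladder to $Z$ gives a regular pair. Hence (R1) gives

$$\rho(b_I,a_I)\ge |I|-|Z|. \tag{4}$$

**Lemma 3.1.** *For all $t$ and $n$ there is a number $R_1(t,n)$ with the following property. If $\rho(X,Y)\ge R_1(t,n)$, then $X\times Y$ contains either a cube of dimension $t$, or a ladder of length $n$ over a regular pair of size less than $t$.*

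*Proof.* Take a cube of largest dimension in $X\times Y$, and suppose that its dimension is less than $t$. Its subsets give a family $\mathcal Q$ of at most $s=2^t$ regular pairs. Delete its rows and columns, which lowers $\rho(X,Y)$ by less than $2t$. By maximality, each remaining entry is zero at some member of $\mathcal Q$.

Repeat the following step as long as $\rho(X,Y)\ge st$. For each $Q\in\mathcal Q$, the rows whose entries in $Y$ are all zero at $Q$ have rank less than $t$ against $Y$, by (R3). By subadditivity, some row $b\in X$ therefore has, for every $Q\in\mathcal Q$, an entry in $Y$ that is nonzero at $Q$. The sets

$$Y(Q)=\{a\in Y:(b,a)\text{ is zero at }Q\}$$

cover $Y$, so one of them satisfies $\rho(X,Y(Q))\ge\rho(X,Y)/s$. For this $Q$, choose $a\in Y\setminus Y(Q)$. Record $(Q,b,a)$, and replace $(X,Y)$ by $(X\setminus\{b\},Y(Q))$.

A step replaces the rank $\rho$ by at least $\rho/s-1$. If $R_1(t,n)$ is large enough, there are at least $sn$ steps, and $n$ of them record the same $Q$. Among these $n$ records, each row is zero at $Q$ against every column recorded later. In reverse order, they form a ladder over $Q$. □

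The next lemma is the only place where the optimality of $A$ is used.

**Lemma 3.2.** *Fix $t$ and a nondecreasing function $L$. If $|B\setminus A|$ is large enough in terms of $t$ and $L$, then there is either a descending cube of dimension $t$, or a descending ladder of length $L(|Z|)$ over some regular pair $Z$.*

*Proof.* List the rows and columns together as $e_1,\dots,e_{2r}$ in order of nondecreasing cost, placing columns first in case of ties. For $0\le\theta\le 2r$, let $X_\theta$ be the set of rows after position $\theta$, and let $Y_\theta$ be the set of columns up to position $\theta$.

Since $A$ has minimum cost, the fundamental circuit of a row $b$ with respect to $A$ contains no element more expensive than $b$. Consequently $(A\cap B)\cup Y_\theta$ spans

$$(B\setminus X_\theta)\cup Y_\theta=(A\cap B)\cup\{e_1,\dots,e_\theta\}.$$

It follows that

$$\sigma(\theta)\equiv\rho(X_\theta,Y_\theta)=2|Y_\theta|-\theta .$$

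In particular, $\sigma(\theta+1)\ne\sigma(\theta)$.

Let $R_1=R_1(t,L(t))$. If some $\sigma(\theta)\ge R_1$, apply Lemma 3.1 to $(X_\theta,Y_\theta)$. No column there is more expensive than any row, so the resulting cube or ladder is descending.

Otherwise, put $n=L(R_1)$, and color each pair $\theta<\theta'$ by $\rho(X_{\theta'},Y_\theta)$. There are at most $R_1$ colors. For large $r$, Ramsey's theorem gives positions $\theta_1<\dots<\theta_{2n}$ all of whose pairs have the same color $p<R_1$. By (R2), choose a regular pair $Z$ of size $p$ in $(X_{\theta_{2n}},Y_{\theta_1})$. By (R3), whenever $k<l$, every entry of $X_{\theta_l}\times Y_{\theta_k}$ outside the rows and columns of $Z$ is zero at $Z$.

For each $i$, the numbers $\sigma(\theta_{2i-1})$ and $\sigma(\theta_{2i-1}+1)$ are distinct and at least $p$. One of them exceeds $p$, so (R3) gives an entry $(b_i,a_i)$ that is nonzero at $Z$. Here $a_i$ precedes $b_i$, with $a_i\in Y_{\theta_{2i}}$ and $b_i\in X_{\theta_{2i-1}}$.

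If $i<j$, then $2i<2j-1$. Hence $a_i$ precedes $b_j$, and $(b_j,a_i)$ is zero at $Z$. This pattern also forces the rows, and the columns, to be distinct. We have obtained a descending ladder of length $n\ge L(|Z|)$. □

### 3.3 Homogeneous Ladders

Two pairs of index sets $(I,I')$ and $(K,K')$ have the same *order type* if an increasing bijection from $I\cup I'$ to $K\cup K'$ maps $I$ onto $K$ and $I'$ onto $K'$. A ladder is *homogeneous* if $\rho(b_I,a_{I'})$ depends only on the order type of $(I,I')$. By Ramsey's theorem, every ladder that is long enough in terms of $n$ contains a homogeneous one of length $n$.

**Lemma 3.3.** *Consider a homogeneous descending ladder of length $n=8t+|Z|$ over $Z$, and suppose that there is no descending cube of dimension $t$. Let $Q$ be a regular pair made of ladder elements with indices at most $2t$. Then one of the following holds.*

* *(a) The entry $(b_i,a_i)$ is nonzero at $Q$ for all $i>2t$.*
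* *(b) For $i,j>2t$, the entry $(b_i,a_j)$ is nonzero at $Q$ exactly when $i\ne j$.*

*Proof.* Suppose that neither holds. We will construct a descending cube of dimension $t$.

Among the indices above $2t$, homogeneity implies that whether $(b_i,a_j)$ is zero at $Q$ depends only on whether $i<j$, $i=j$ or $i>j$. The diagonal entries are zero, and so are the entries on at least one side of the diagonal. By (4), these rows and columns have rank at least $6t>|Q|$. By (R3), the entries on the other side are therefore nonzero.

A selection of ladder elements that uses each index at most once can be read, in index order, as a word in the letters $\mathsf a$ and $\mathsf b$. Its rank, and whether it is regular, depend only on this word.

Take $6t$ indices above $2t$ and group them into consecutive twos. From each group choose the off-diagonal entry that is nonzero at $Q$. The chosen rows and columns form a triangular pattern at $Q$ with nonzero diagonal. By (R4) and (R1), they give a word $U$ with $6t$ letters and rank at least $3t-|Q|\ge t$.

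*Case 1: the word $\mathsf{ab}$ is not regular.* Then $(b_j,a_i)$ is zero at the empty pair whenever $i<j$. If the diagonal entries are nonzero at the empty pair, the first $t$ of them form a descending cube by (R4). Suppose instead that they are zero.

Write $b_{\ge i}$ and $b_{>i}$ for the rows with indices at least $i$ and greater than $i$. The numbers $\rho(b_{\ge i},Y_Z)$ are nonincreasing in $i$ and lie between $0$ and $|Z|$. Hence some $i$ satisfies $\rho(b_{\ge i},Y_Z)=\rho(b_{>i},Y_Z)$. Since $\rho(b_{\ge i},\{a_i\})=0$, this equality persists when $a_i$ is added to $Y_Z$.

Thus $b_{>i}$ spans $b_i$ in the matroid with rank function $\rho(\cdot,Y_Z\cup\{a_i\})$. In that matroid $X_Z$ spans $b_{>i}$, by the definition of a ladder. So $X_Z$ spans $b_i$, which contradicts the fact that $(b_i,a_i)$ is nonzero at $Z$.

*Case 2: the word $\mathsf{ab}$ is regular.* We show that $(\mathsf{ab})^j$ is regular for every $j\le t$. The entries $(b_{2l},a_{2l-1})$, $1\le l\le t$, then form a descending cube.

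Suppose that $W=(\mathsf{ab})^j$ is regular, where $1\le j<t$, and that $(\mathsf{ab})^{j+1}$ is not. Inserting $U$ at any position of $W$ gives a word with at most $8t$ letters and rank greater than $j$. By (R3), inserting one of $\mathsf{ab}$ and $\mathsf{ba}$ at that position gives a regular word.

Write $W=V\mathsf b$, so that $V\mathsf{bab}=(\mathsf{ab})^{j+1}$ is not regular. Inserting just after and just before the last letter of $W$ shows that

$$V\mathsf{bba}\quad\text{and}\quad V\mathsf{abb}\quad\text{are regular.} \tag{5}$$

Now read $(\mathsf{ab})^{j+2}$ in two ways. First write it as $W\mathsf{abab}$. The first new column is zero at $W$ against both new rows, so the word is not regular by (R4).

Next write it as $V\,\mathsf b'\mathsf a'\,\mathsf b\,\mathsf a''\mathsf b''$, where the unprimed letters form $W$. The entries $(\mathsf b',\mathsf a')$ and $(\mathsf b'',\mathsf a'')$ are zero at $W$, since each gives the word $V\mathsf{bab}$. The entries $(\mathsf b',\mathsf a'')$ and $(\mathsf b'',\mathsf a')$ are nonzero at $W$ by (5). By (R4) the word is regular, a contradiction. □

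*Proof of Theorem 2.1.* Choose a nondecreasing $L$ such that every ladder of length $L(p)$ contains a homogeneous ladder of length $8t+p$, and let $R(t)$ be the bound from Lemma 3.2. All these bounds are computable.

If there is a descending cube of dimension $t$, use it with $J=\{0,\dots,t\}$. Otherwise there is a ladder to which Lemma 3.3 applies. Take its first $t$ entries, and let $J$ be the set of those $j\le t$ for which the first $j$ entries form a regular pair. Property 1 holds because the ladder is descending, and property 3 follows from homogeneity.

Clearly $0\in J$. Let $j\in J$ with $j\le t-2$, and let $Q$ consist of the first $j$ entries. Alternative (a) gives $j+1\in J$. Alternative (b), together with (R4), gives $j+2\in J$. This proves property 2. □

## 4 The Scope of the Local Characterization

### 4.1 The Exact Radius for Representable Matroids

**Theorem 4.1.** *For matroids representable over $\mathbb C$, Theorem 2.2 holds with $d$ in place of $D(d)$, and no smaller radius works. For arbitrary matroids and $d=2$, Corollary 2.3 holds with radius $2$.*

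*Proof.* Choose $B$ closest to $A$ as in the proof of Theorem 2.2, and suppose that $r=|B\setminus A|>d$. Contract $A\cap B$ and delete the elements outside $A\cup B$. Let the $r\times2r$ matrix $H$ represent the resulting minor. The Laplace expansion gives

$$\det\begin{pmatrix}H\operatorname{diag}(\boldsymbol z)\\ H\end{pmatrix}=\sum_{|S|=r}w_S\prod_{e\in S}z_e,\qquad w_S=\pm\det H_S\,\det H_{\bar S},$$

where $\bar S$ is the complement of $S$ in the minor. Subtracting the lower block from the upper one shows that this polynomial is homogeneous of degree $r$ in the quantities $z_e-1$. Its partial derivatives of order less than $r$ therefore vanish at $\boldsymbol z=\boldsymbol 1$. That is, $\sum_{S\supseteq I}w_S=0$ whenever $|I|<r$, and hence

$$\sum_{|S|=r}w_S\,f((A\cap B)\cup S)=0 .$$

The term $S=B\setminus A$ is nonzero, so some other term is nonzero too. For that term, both $B'=(A\cap B)\cup S$ and $B''=(A\cap B)\cup\bar S$ are bases, and $f(B')\ne0$. Since $c(B')+c(B'')=c(B)+c(A)$ and $c(B'')\ge c(A)$, we have $c(B')\le c(B)$. But $B'$ is closer to $A$ than $B$ is, a contradiction.

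Sharpness is shown by $d$ parallel pairs $\{a_i,b_i\}$, with $A=\{a_1,\dots,a_d\}$, $\boldsymbol c=\boldsymbol 0$ and $f=\prod_i x_{b_i}$.

Finally, let $M$ be arbitrary, with $d=2$ and $\boldsymbol c=\boldsymbol 0$. If the closest basis $B$ with $f(B)\ne0$ is at distance at least three from $A$, make three single exchanges from $B$ toward $A$ to reach a basis $A'$. The minor on the symmetric difference of $A'$ and $B$ has six elements, and every matroid with at most six elements is representable over $\mathbb R$ [13]. The argument above, applied to this minor, gives a basis with $f\ne0$ that is closer to $A$, a contradiction. □

In particular, a QMSTP instance on any connected graph is linearizable if and only if (2) can be solved on the trees within two edge swaps of one spanning tree. Theorem 4.1 also contains the theorem of [11]: take $f=\prod_{j<k}(\sum_e c_ex_e-v_j)$, where $v_1<v_2<\cdots$ are the weights of the spanning trees.

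### 4.2 Examples

Our examples use the matroids known as spikes [13]. Let $r\ge3$, and partition a ground set of size $2r$ into *legs* $\{a_i,b_i\}$. A *transversal* contains one element from each leg. Let $\mathcal C$ be a family of transversals, any two of which differ in at least two legs.

**Lemma 4.2.** *The $r$-element sets that contain at most one whole leg and do not belong to $\mathcal C$ are the bases of a matroid $M_{\mathcal C}$.*

*Proof.* Let $B$ and $B'$ be two such sets, and let $e\in B\setminus B'$. If $B\setminus\{e\}$ contains a whole leg, then it misses two legs. The set $B'$ meets one of these, which supplies the exchange.

Otherwise, $B\setminus\{e\}$ can be completed by any new element, except for at most one that produces a member of $\mathcal C$. That exception cannot be the only element of $B'\setminus B$, because $B'\notin\mathcal C$. □

On the bases of $M_{\mathcal C}$, the quadratic

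$$q=\sum_{i=1}^r x_{a_i}x_{b_i}$$

equals $0$ at transversals and $1$ elsewhere.

Let $r$ be odd, and let $\mathcal C$ consist of the transversals with a positive even number of elements $a_i$. Then $A=\{a_1,\dots,a_r\}$ and $B=\{b_1,\dots,b_r\}$ are bases at distance $r$. This example has two consequences.

First, radius $d$ does not suffice for all matroids. The polynomial

$$(1-q)\prod_{j=1,3,\dots,r}\Big(\sum_i x_{a_i}-j\Big)$$

has degree $(r+5)/2$, and $B$ is the only basis at which it is nonzero. Hence $D(d)\ge 2d-5$ for $d\ge4$.

Second, Theorem 2.2 fails modulo $2$. The cubic $(1-q)(1-\sum_ix_{a_i})$ is odd at $B$ and even at every other basis, however large $r$ is. The alternating sum of a cubic over a cube of dimension four is zero, so there is no such cube at $B$. Thus the set $J$ in Theorem 2.1 cannot always be taken to be $\{0,\dots,t\}$.

### 4.3 A Lower Bound for Two Matroids

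Linear optimization over the common bases of two oracle matroids takes polynomial time [15, Chapter 41], so these families meet the tractability assumption of [16]. Their linearization problem is nevertheless intractable. We use the method of hiding a single basis, as in Jensen and Korte [8].

**Theorem 4.3.** *Let $r\ge4$ be even. A deterministic algorithm that decides whether a quadratic objective is linearizable on the common bases of two matroids on $2r$ elements needs at least $\binom r{r/2}$ independence queries in the worst case. A randomized algorithm with error probability at most $1/3$ needs at least a third as many. This holds even when one matroid is a known partition matroid with two classes.*

*Proof.* The partition matroid requires $r/2$ of the elements $a_i$ and $r/2$ of the elements $b_i$. Let $\mathcal T$ be the set of the $\binom r{r/2}$ transversals that meet this requirement. Any two of them differ in at least two legs, so $M_{\mathcal C}$ is defined for every $\mathcal C\subseteq\mathcal T$. We take it as the other matroid, and take $q$ as the objective.

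If $\mathcal C=\mathcal T$, then $q=1$ on all common bases, and the instance is linearizable. Otherwise, let $T\in\mathcal T\setminus\mathcal C$, and number the legs so that $a_1,a_2,b_3\in T$. Obtain $T_1$ from $T$ by replacing $a_1$ with $a_3$, obtain $T_2$ by replacing $b_3$ with $b_2$, and obtain $T_3$ by making both replacements. These are three common bases with $q=1$. The incidence vectors of $T$ and $T_3$ have the same sum as those of $T_1$ and $T_2$, whereas

$$q(T)+q(T_3)=1\ne2=q(T_1)+q(T_2).$$

So the instance is not linearizable.

The oracles of $M_{\mathcal T}$ and $M_{\mathcal T\setminus\{T\}}$ differ only at $T$. On input $M_{\mathcal T}$, a deterministic algorithm must therefore query every $T\in\mathcal T$. A randomized one must query each with probability at least $1/3$. □

### 4.4 Progress on an Open Question regarding Group-Labeled Bases

Although Theorem 2.2 fails for polynomial congruences, it has a counterpart for linear ones. For $1\le i\le k$, let $\Gamma_i$ be an abelian group, let $\psi_i:E\to\Gamma_i$ be a labeling, and let $g_i\in\Gamma_i$. Write $\psi_i(S)=\sum_{e\in S}\psi_i(e)$, and call a basis $B$ *admissible* if $\psi_i(B)\ne g_i$ for every $i$.

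The question raised in [5] is whether an admissible basis, when one exists, can always be found within a distance of any given basis that depends only on $k$. That paper answers it for two labelings and for several classes of matroids. We answer it for all matroids, and with costs.

**Theorem 4.4.** *There is a computable function $D'$ with the following property. Let $A$ be a minimum-cost basis of a matroid with costs $\boldsymbol c$ and $k$ labelings as above. For every admissible basis $B$, there is an admissible basis $B'\in N_{D'(k)}(A)$ with $c(B')\le c(B)$.*

The proof is in the Appendix. It does not give the sharp bound conjectured in [6] for a single labeling with several forbidden values.

For a fixed finite abelian group $\Gamma$, prescribing the label of a basis amounts to forbidding the other $|\Gamma|-1$ values. Theorem 4.4 therefore finds a minimum-cost basis with a prescribed label in deterministic polynomial time in every oracle matroid. This is the optimization version of the problem of [10].

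## 5 Conclusions and Future Research

On the bases of a matroid, the valid equations of any fixed degree are determined by a neighborhood of bounded radius around any one basis. The polyhedral criterion of [16] thus becomes a polynomial-time test for this entire class of problems. A single cardinality constraint on a subset of the elements destroys this conclusion in the oracle model, already for quadratic objectives.

Two questions remain. The first is the growth of the best radius $D(d)$, for which we have the lower bound $2d-5$ and only a Ramsey-type upper bound. A linear upper bound would compute $\operatorname{aff}\{P_d(M)\}$ in time $m^{O(d)}$. The second is whether the vector $\hat{\boldsymbol c}$ of Corollary 2.4 can be found efficiently, instead of being supplied, when $k\ge2$.

## 6 Appendix

*Proof of Theorem 4.4.* Replace $B$ by an admissible basis closest to $A$ among those of cost at most $c(B)$, and use the notation of Section 3. Put $\delta_i=g_i-\psi_i(B)\ne0$. A nonempty regular pair $(X,Y)$ with $c(Y)\le c(X)$ leads to a basis that is not admissible. It therefore has a *color* $i$ such that

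$$\psi_i(Y)-\psi_i(X)=\delta_i. \tag{6}$$

Choose $t$ so that every $k$-coloring of the edges of the complete graph on $\{0,\dots,t\}$ has a monochromatic triangle. We derive a contradiction when $|B\setminus A|$ is large enough in terms of $k$.

Suppose first that there is a descending cube of dimension $t$. For $u<v$, give the edge $\{u,v\}$ a color of the pair formed by entries $u+1,\dots,v$ of the cube. A triangle of color $i$ gives $2\delta_i=\delta_i$, which is impossible.

Otherwise, apply Lemma 3.2 with $L$ large enough for Ramsey's theorem to give a homogeneous descending ladder of length $8t+|Z|$ with two further properties for each $i$:

1. Whether (6) holds for $(b_I,a_{I'})$ depends only on the order type of $(I,I')$.
2. Each of the three sequences $\psi_i(a_l)$, $\psi_i(b_l)$ and $\psi_i(a_l)-\psi_i(b_l)$ is either constant or injective.

These properties involve only truth values of equations, so $L$ does not depend on the groups.

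Call an entry of the form $(b_l,a_l)$ or $(b_{l+1},a_l)$ a *step*. No step increases the cost. For each $j\le t$, there is a regular pair $Q_j$ consisting of $j$ steps that use disjoint sets of indices, all at most $2j$. Indeed, either alternative of Lemma 3.3 extends $Q_{j-1}$ by a step, which homogeneity lets us move to the next free indices.

Let $i$ be a color of $Q_j$, where $j\ge1$, and put $\gamma_i=\psi_i(a_1)-\psi_i(b_1)$. Double all indices of $Q_j$, and then increase any one of them by one. Both operations preserve the order type, and hence (6). If $Q_j$ has a step $(b_l,a_l)$, it follows from property 2 that $\psi_i(a_l)-\psi_i(b_l)$ is constant. If it has a step $(b_{l+1},a_l)$, it follows that $\psi_i(a_l)$ and $\psi_i(b_l)$ are both constant. Every step of $Q_j$ therefore contributes $\gamma_i$ to (6), and $j\gamma_i=\delta_i$.

Now give the edge $\{u,v\}$, $u<v$, a color of $Q_{v-u}$. A triangle of color $i$ again gives $2\delta_i=\delta_i$, a contradiction. □

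## References

[1] N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European Journal of Combinatorics*, 14:79–83, 1993.

[2] E. Çela, B. Klinz, S. Lendl, G. Woeginger, and L. Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. *Mathematical Programming*, 2024. doi:10.1007/s10107-024-02086-z.

[3] A. Ćustić and A. Punnen. A characterization of linearizable instances of the quadratic minimum spanning tree problem. *Journal of Combinatorial Optimization*, 35:436–453, 2018.

[4] F. Eisenbrand, L. Rohwedder, and K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. In *Proceedings of FOCS*, 2024.

[5] D. Garamvölgyi, R. Mizutani, T. Oki, T. Schwarcz, and Y. Yamaguchi. Towards the proximity conjecture on group-labeled matroids. In *Proceedings of ICALP*, 2025.

[6] F. Hörsch, A. Imolay, R. Mizutani, T. Oki, and T. Schwarcz. Problems on group-labeled matroid bases. In *Proceedings of ICALP*, 2024.

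[7] H. Hu and R. Sotirov. The linearization problem of a binary quadratic problem and its applications. *Annals of Operations Research*, 307:229–249, 2021.

[8] P.M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[9] S.N. Kabadi and A.P. Punnen. An $O(n^4)$ algorithm for the QAP linearization problem. *Mathematics of Operations Research*, 36(4):754–761, 2011.

[10] S. Liu and C. Xu. On the congruency-constrained matroid base. In *Proceedings of IPCO*, 2024.

[11] E.W. Mayr and C.G. Plaxton. On the spanning trees of weighted graphs. *Combinatorica*, 12:433–447, 1992.

[12] M. Minsky and S. Papert. *Perceptrons*. MIT Press, Cambridge, 1969.

[13] J. Oxley. *Matroid Theory*. Oxford University Press, Oxford, 2nd edition, 2011.

[14] A. Schrijver. Matroids and linking systems. *Journal of Combinatorial Theory, Series B*, 26:349–369, 1979.

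[15] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin, 2003.

[16] L. Waddell. A polyhedral characterization of linearizable quadratic combinatorial optimization problems. *Discrete Applied Mathematics*, 2025. doi:10.1016/j.dam.2025.06.035.
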